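\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\proof}{{\noindent \bf Proof. }}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\av}{{\bf a}}
\newcommand{\bv}{{\bf b}}
\newcommand{\uv}{{\bf u}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\C}{{\cal C}}
\newcommand{\D}{{\cal D}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\oC}{\overline{C}}

\begin{document}
\begin{titlepage}
\title{\bf ZERO-ERROR CAPACITY OF ODD CYCLES WITHOUT REPEATED LETTERS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{abstract}
Cohen, Fachini and K\"orner conjectured that the zero--error capacity of the pentagon drops to $1$ if no letter may be sent twice in a row. We show that it is at least $\frac18\log 408>1.084$. For the typewriter channel on $2k+1$ letters, of which the pentagon is the case $k=2$, we show that the non--logarithmic capacity under the same constraint is $k+\frac12-o(1)$ as $k\to\infty$, just as it is without the constraint.
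\end{abstract}
\end{titlepage}

\section{Introduction}

Shannon's zero--error problem \cite{Sh} was extended to channels with memory by Ahlswede, Cai and Zhang \cite{AZ}. Cohen, Fachini and K\"orner \cite{CFK} solved several binary cases with memory of order 1, and Cao, Cai, Guo and Yeung \cite{CCGY} settled the remaining ones; for longer memory see \cite{CCB}. It is observed in \cite{CFK} that these are all problems about memoryless channels in which certain pairs of consecutive input letters are forbidden. That paper ends by asking for the capacity under the simplest constraint of this kind, the one forbidding a letter to follow itself, and by conjecturing the answer for the pentagon. We disprove this conjecture, and we answer the question asymptotically for the family of typewriter channels to which the pentagon belongs.

Let $G$ be a digraph on a set $V$ of $q$ letters. The sequences $\x,\y\in V^n$ are {\em distinguishable} if $(x_i,y_i)\in E(G)$ for some $i$ and $(y_j,x_j)\in E(G)$ for some $j$. A simple graph is treated as a symmetric digraph, so that {\em adjacent letters are the distinguishable ones}. A {\em code} is a set of pairwise distinguishable sequences of the same length. The Sperner capacity $Sp(G)$ is the exponential growth rate of the largest codes \cite{GKV}; for simple graphs it is the Shannon capacity. Logarithms are to the base 2.

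\begin{defi}{\rm \cite{CFK}}
Let $P$ be a digraph on $V$, and let $M(G,P,n)$ be the largest size of a code of length $n$ all of whose words satisfy $(x_i,x_{i+1})\in E(P)$ for every $i<n$. The capacity of $G$ within the topological Markov type $P$ is
$$Sp(G,P)=\limsup_{n\to\infty}\frac1n\log M(G,P,n).$$
\end{defi}

Our concern is the loopless complete graph $P=K_q$. The sequences it allows will be called {\em repetition--free}. We write $C_N$ for the graph on $\Z_N$ in which two letters are adjacent if they differ by $\pm1$. Its complement $\oC_N$ is the graph of the typewriter channel, and $\oC_5$ is isomorphic to $C_5$. The following facts about the unconstrained problem are known.

\begin{prop}\label{prop:known}
{\rm (i) \cite{Sh}, \cite{Lo}} $Sp(C_5)=\frac12\log5$.

{\rm (ii) \cite{BH}} $Sp(C_{2k+1})>1$ for every $k\geq2$.

{\rm (iii) \cite{Bo}} $2^{Sp(\oC_{2k+1})}=k+\frac12-o(1)$ as $k\to\infty$.
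\end{prop}

The graph $\oC_{2k+1}$ has two disjoint cliques of size $k$. Using them alternately, and comparing with Shannon's packing bound, one gets
\begin{equation}\label{eq:trivial}
k\leq 2^{Sp(\oC_{2k+1},K_{2k+1})}\leq k+\frac12 .
\end{equation}
The usual averaging argument does not improve on the left--hand side. A random translate of an unconstrained code loses a factor $1-\frac1{2k+1}$ per letter, and this turns $k+\frac12$ into exactly $k$. The conjecture of \cite{CFK},
$$Sp(C_5,K_5)=1,$$
says that the lower bound in (\ref{eq:trivial}) is tight for $k=2$. We know of no later work on it.

In Section 2 we prove that $Sp(C_5,K_5)\geq\frac18\log408$. This closes more than half of the gap between $1$ and Lov\'asz's bound $\frac12\log 5$, and we show that such a rate cannot be reached by deleting words from maximum unconstrained codes of even length. The exact value remains open. In Section 3 we prove our main result, that for large $k$ it is the {\em upper} bound in (\ref{eq:trivial}) that is tight, up to $O(\log\log k/\log k)$. Thus Bohman's limit theorem, Proposition \ref{prop:known} (iii), holds already for repetition--free codes. We also show that this fails if each letter is denied one further, suitably chosen, successor.

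\section{The pentagon}

All our codes will be assembled from blocks. The letters separating the blocks can be made to carry information as well.

\begin{prop}\label{prop:sep}
Let $G$ be a digraph on $q$ vertices in which the deletion of any two vertices leaves a symmetric clique of size $s\geq1$. Let $\C$ be a code each of whose words is a concatenation of $b$ repetition--free blocks of length $m$. Then
$$Sp(G,K_q)\geq\frac1{m+1}\left(\frac1b\log|\C|+\log s\right).$$
\end{prop}

\proof
The concatenations of $\ell$ words of $\C$ form a code. For every such concatenation and each of its $b\ell$ blocks, fix a symmetric clique of size $s$ missing the last letter of this block and the first letter of the next one, if there is one. After each block insert an arbitrary letter of its clique. We get $|\C|^\ell s^{b\ell}$ repetition--free sequences of length $b\ell(m+1)$. Two of them coming from different concatenations are distinguishable in the old coordinates. Two coming from the same one have different letters of a common clique in some new coordinate.

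\hfill$\Box$

Blocks of length 1 are enough to refute the conjecture.

\begin{thm}\label{thm:first}
For every $k\geq2$ we have $Sp(C_{2k+1},K_{2k+1})>1$. Furthermore,
$$Sp(C_5,K_5)\geq\frac14\log20\approx1.0805 .$$
\end{thm}

\proof
Two vertices meet at most four edges of a cycle, so Proposition \ref{prop:sep} applies with $s=2$, $m=1$ and an arbitrary code $\C$. Hence
$$Sp(C_{2k+1},K_{2k+1})\geq\frac12\left(Sp(C_{2k+1})+1\right),$$
and it remains to use parts (i) and (ii) of Proposition \ref{prop:known}.

\hfill$\Box$

One might hope to do better by starting from a well chosen maximum code for the pentagon and discarding the words with a repetition. By Lov\'asz's theorem the maximum codes of even length $n$ have $5^{n/2}$ words. The number $20$ turns out to be a barrier for this approach.

\begin{thm}\label{thm:barrier}
Let $n$ be even. A code $\D\subseteq\Z_5^n$ for $C_5$ with $5^{n/2}$ words contains at most $20^{n/4}$ repetition--free words.
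\end{thm}

\proof
We start from the case of equality in the Fourier form of Lov\'asz's bound, cf. \cite{DP}. Let $\zeta=e^{2\pi i/5}$, and write $\widehat\D(\av)=\sum_{\x\in\D}\zeta^{\av\cdot\x}$. Define $f$ on $\Z_5$ by $f(0)=1$, $f(\pm1)=0$ and $f(\pm2)=(\sqrt5-1)/2$. Its transform $\hat f(a)=\sum_x f(x)\zeta^{ax}$ satisfies $\hat f(0)=\sqrt5$, $\hat f(\pm1)=0$ and $\hat f(\pm2)>0$. Since $\D$ is a code,
$$|\D|=\sum_{\x,\y\in\D}\ \prod_{i=1}^n f(x_i-y_i)=5^{-n}\sum_{\av\in\Z_5^n}|\widehat\D(\av)|^2\prod_{i=1}^n\hat f(a_i).$$
The term $\av={\bf 0}$ alone equals $|\D|$. Hence $\widehat\D(\av)=0$ for every non--zero $\av\in\{0,\pm2\}^n$. The automorphism $\zeta\mapsto\zeta^2$ of the field ${\mathbb Q}(\zeta)$ carries $\widehat\D(\av)$ to $\widehat\D(2\av)$. Therefore $\widehat\D$ also vanishes at every non--zero $\av\in\{0,\pm1\}^n$.

For $r=1,2$ consider the non--negative function
$$h_r(\x)=\prod_{i=1}^{n/2}\left(1-\cos\frac{2\pi r(x_{2i-1}-x_{2i})}5\right).$$
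It equals $1$ plus a linear combination of characters $\zeta^{\av\cdot\x}$ with non--zero $\av\in\{0,\pm r\}^n$. Thus $\sum_{\x\in\D}h_r(\x)=|\D|$. On the other hand,
$$\left(1-\cos\frac{2\pi d}5\right)\left(1-\cos\frac{4\pi d}5\right)=\frac54\qquad\hbox{for all }d\in\Z_5-\{0\}.$$
So a repetition--free word has $h_1h_2=(5/4)^{n/2}$, whence $h_1+h_2\geq2(5/4)^{n/4}$. The number of such words in $\D$ is therefore at most $|\D|(4/5)^{n/4}=20^{n/4}$.

\hfill$\Box$

In spite of this coincidence, $\frac14\log20=\frac18\log400$ is not the capacity. A letter lying between two equal or adjacent letters has three admissible values, while the proof of Theorem \ref{thm:first} uses only two. We will use the third, at the price of switching to a translate of Shannon's code $\{(x,2x):x\in\Z_5\}$ elsewhere in the word. Exchanges of this type, between a flexible codeword and an auxiliary code, underlie the recent unconstrained constructions of Itty, Rosin, Carstensen and Reichman \cite{IRCR}, of Gao, and of Buys, Polak and Zuiddam; see \cite{BPZ}. The idea of using such an exchange comes from there.

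\begin{thm}\label{thm:408}
$$Sp(C_5,K_5)\geq\frac18\log408\approx1.0841 .$$
\end{thm}

\proof
All letters are in $\Z_5$. We will use blocks $(x,y,w)$ of length 3, each with a {\em label} $j\in\Z_5$ that is not transmitted. The {\em phase} of a label is $\varepsilon(j)=0$ for $j\in\{0,\pm1\}$ and $\varepsilon(j)=1$ for $j=\pm2$. Put
$$T_0=\{0,1\}^2,\qquad U_0=\{2,3,4\}^2,\qquad a_0=3,$$
$$T_1=\{2,3\}^2-\{(2,2)\},\qquad U_1=\{4,0,1\}^2-\{(4,4)\},\qquad a_1=0,$$
and $T=T_0\cup T_1$. Then $|T|=7$, the sets $U_0$ and $U_1$ are disjoint, and $T_i+\{\pm2\}^2\subseteq U_i$. For $p=(x,w)$ we define the set $Y_j(p)$ of admissible middle letters as follows.
\begin{itemize}
\item For $j\in\{0,\pm1\}$ and $p\in T_i$ let $Y_j(p)=\{a_i+j\}$. For $p\notin T$ let $Y_0(p)$ be an edge of $C_5$ missing $x$ and $w$, and let $Y_1(p)=Y_{-1}(p)=\emptyset$.
\item For $j=\pm2$ and $p\in U_i$ let $Y_j(p)=\{a_i+j\}$. For $p\notin U_0\cup U_1$ let $Y_2(p)$ and $Y_{-2}(p)$ be the two singletons forming an edge that misses $x$ and $w$.
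\end{itemize}
Every $Y_j(x,w)$ is a clique, possibly empty, containing neither $x$ nor $w$. Moreover, if $j-j'=\pm1$, then every letter of $Y_j(p)$ is adjacent to every letter of $Y_{j'}(p')$ in each of the following two cases:

\smallskip
(a) $\varepsilon(j)=\varepsilon(j')$ and $p=p'$;

(b) $\varepsilon(j)\neq\varepsilon(j')$ and $p-p'\in\{\pm2\}^2$.
\smallskip

\noindent
Case (a) is immediate from the definition. In case (b) we may assume $j=\pm1$. If $Y_j(p)$ is not empty, then $p\in T_i$ for some $i$, so $p'\in U_i$, and the two letters are $a_i+j$ and $a_i+j'$.

A {\em segment} is a sequence $(x,y,w,z,v,u)$ together with two labels $j,h$ such that $y\in Y_j(x,w)$, $v\in Y_h(z,u)$ and
\begin{equation}\label{eq:link}
z=2x+1+c,\qquad u=-2w+2+c,\qquad\hbox{where } c=\varepsilon(j)+2\varepsilon(h).
\end{equation}
Given two segments, we denote by $\Delta x$, $\Delta j$, etc., the differences of their corresponding entries modulo 5. We claim that two segments with $\Delta j,\Delta h\in\{0,\pm1\}$ are distinguishable unless they coincide, labels included. Suppose they are not distinguishable, so that all six differences of letters are in $\{0,\pm2\}$. We have $\Delta z=2\Delta x+\Delta c$ and $\Delta u=-2\Delta w+\Delta c$.

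If $\Delta c=\pm1$, the phases of the first labels differ. Also $\Delta x\neq0$ and $\Delta w\neq0$, since otherwise $\Delta z$ or $\Delta u$ would be $\pm1$. Now (b) gives $\Delta y=\pm1$, a contradiction. If $\Delta c=\pm2$, the phases of the second labels differ. Also $\Delta z\neq0$ and $\Delta u\neq0$, since otherwise $\Delta x$ or $\Delta w$ would be $\pm1$. Now (b) gives $\Delta v=\pm1$, again a contradiction. Hence $\Delta c=0$, and both phases agree. This forces $\Delta x=\Delta z=\Delta w=\Delta u=0$. By (a) we get $\Delta j=\Delta h=0$, and since the sets $Y_j(p)$ are cliques, $\Delta y=\Delta v=0$. The claim follows.

A {\em chain} is a sequence of $\ell$ segments whose labels $(j_1,h_1),\dots,(j_\ell,h_\ell)$ satisfy
$$j_1=h_\ell=0,\qquad j_{i+1}=2h_i\quad(i<\ell).$$
We show that different chains are distinguishable. Take two chains that are not, and let $i$ be the smallest index with $\Delta h_i\in\{0,\pm1\}$. It exists, as $\Delta h_\ell=0$. If $i>1$, then $\Delta h_{i-1}=\pm2$, so $\Delta j_i=\mp1$, and the $i$-th segments contradict our claim. Thus $i=1$, and by the claim the first segments coincide. In particular $\Delta j_2=0$, and we can repeat the argument for the remaining segments. Hence the two chains are equal.

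It remains to count the chains. We have $|Y_j(p)|=e_j+f_j1_T(p)$, where
$$(e_0,\dots,e_4)=(2,0,1,1,0),\qquad(f_0,\dots,f_4)=(-1,1,0,0,1).$$
For every $c$ the map $(x,w)\mapsto(z,u)$ in (\ref{eq:link}) is a bijection. The product $f_jf_h$ is non--zero only if $c=0$, and then exactly four points of $T$ are mapped into $T$, namely $(0,1),(1,0),(2,3)$ and $(3,2)$. So the number of segments with labels $j,h$ is
$$25e_je_h+7(e_jf_h+f_je_h)+4f_jf_h=g_j^{\top}Mg_h,$$
where
$$g_j=\begin{pmatrix}e_j\\ f_j\end{pmatrix},\qquad M=\begin{pmatrix}25&7\\7&4\end{pmatrix}.$$
Further,
$$J=\sum_{h\in\Z_5}g_hg_{2h}^{\top}=\begin{pmatrix}4&0\\0&1\end{pmatrix}.$$
The number of chains is therefore $A_\ell=g_0^{\top}M(JM)^{\ell-1}g_0$. The matrix $JM$ has trace $104$ and determinant $204$, so its eigenvalues are $102$ and $2$. From $A_1=76$ and $A_2=7496$ we get
$$A_\ell=73.44\cdot102^{\ell-1}+2.56\cdot2^{\ell-1}.$$
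Every chain consists of $2\ell$ repetition--free blocks of length 3. Applying Proposition \ref{prop:sep} with $s=2$ and letting $\ell\to\infty$, we obtain
$$Sp(C_5,K_5)\geq\frac14\left(\frac12\log102+1\right)=\frac18\log408 .$$

\hfill$\Box$

\section{Long cycles}

A set in $\Z_N^n$ is a code for $\oC_N$ precisely when the cubes $\x+\{0,1\}^n$ of its words are pairwise disjoint. Let $N=2k+1$. Deleting two vertices from $C_N$ leaves a bipartite graph on $2k-1$ vertices, so Proposition \ref{prop:sep} applies to $\oC_N$ with $s=k$. With $m=1$ and Bohman's theorem it gives $k+\frac14-o(1)$, halfway between the two bounds in (\ref{eq:trivial}). A different construction recovers the other half.

\begin{thm}\label{thm:limit}
As $k\to\infty$,
$$k+\frac12-O\left(\frac{\log\log k}{\log k}\right)\leq2^{Sp(\oC_{2k+1},K_{2k+1})}\leq k+\frac12 .$$
More precisely, the lower bound $k+\frac12-\frac{19}r$ holds for every integer $r\geq2$ with $2r(2r^2)^{6r}\leq2k+1$.
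\end{thm}

The plan is to keep consecutive letters apart by their parity. An odd cycle has no consistent notion of parity, and we confine this difficulty to a short arc of the alphabet. The few letters of a word that fall on this arc will follow a nearly perfect cube packing. The parities of all the other letters will be dictated by the packing of one higher dimension. For this to be possible, parities must be locally constant in most of that packing.

\begin{defi}
A word $\y$ of a code $\D\subseteq\Z_W^n$ is {\em irregular} if, for some $\y'\in\D$, all the coordinates of $\y-\y'$ are in $\{0,\pm1,\pm2\}$ and at least one of them is $\pm1$. Otherwise it is {\em regular}.
\end{defi}

We obtain such packings from the linear packing of Baumert, McEliece, Rodemich, Rumsey, Stanley and Taylor \cite{BMR}, applied to large boxes instead of cubes of side 2.

\begin{prop}\label{prop:boxes}
Let $n\geq1$, let $L\geq4$ be even, and let $W>1$ satisfy $W\equiv1\pmod{L^n}$. There is a code $\D\subseteq\Z_W^n$ for $\oC_W$ with $(W/2)^n(1-1/W)$ words, at most a fraction $4n/L$ of which are irregular.
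\end{prop}

\proof
Let $\sigma(\av)=a_1+La_2+\dots+L^{n-1}a_n$. Denote by $A$ the set of those $\av\in\Z_W^n$ for which $\sigma(\av)$ is congruent modulo $W$ to one of $0,L^n,2L^n,\dots,W-1-L^n$. Then $|A|=W^{n-1}(W-1)/L^n$. The function $\sigma$ maps $B=\{0,\dots,L-1\}^n$ bijectively onto $\{0,\dots,L^n-1\}$. Hence for $\av\in A$ and $\bv\in B$ the residue $\sigma(\av+\bv)$ determines $\bv$, and every point of $A+B$ has a unique representation $\av+\bv$.

Let $\D=A+\{0,2,\dots,L-2\}^n$. By uniqueness the cubes of its words are disjoint, and their number is $|A|(L/2)^n$, as required. Consider a word $\av+\bv$ with no coordinate of $\bv$ equal to $0$ or $L-2$. Changing each coordinate by at most 2 does not lead out of $\av+B$, so, by uniqueness again, it can produce a word of $\D$ only if all the changes are even. Such a word is thus regular. The other words form a fraction at most $4n/L$.

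\hfill$\Box$

\medskip
{\noindent\bf Proof of Theorem \ref{thm:limit}. }
The upper bound holds because disjoint cubes in $\Z_N^n$ number at most $(N/2)^n$. To prove the lower bound, set
$$N=2k+1,\qquad m=r^2,\qquad L=2r^2 .$$
Since $N/(2r)\geq L^{6r}$, we can choose $W\equiv1\pmod{L^{6r}}$ with
$$\frac N{2r}\leq W\leq\frac Nr .$$
As $W$ is odd, $N-W=2Q$ for an integer $Q\geq2$. We identify $\Z_N$ with $\{0,\dots,N-1\}$ and $\Z_W$ with $\{0,\dots,W-1\}$.

For each $n\leq m$ we choose a code $\D_n\subseteq\Z_W^n$ for $\oC_W$. Let $\D_0$ consist of the empty word. For $1\leq n\leq6r$ let $\D_n$ be a translate of the code of Proposition \ref{prop:boxes}. For $n>6r$ let it be a translate of $\{0,2,\dots,W-3\}^n$, which has no irregular words. The translations will be specified at the end. In every $\D_n$ the fraction of irregular words is at most $12/r$, and the density $\rho_n=|\D_n|(2/W)^n\leq1$ satisfies
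\begin{equation}\label{eq:rho}
1-\rho_n\leq\frac1W\quad(n\leq6r),\qquad\quad1-\rho_n\leq\frac mW\quad(6r<n\leq m).
\end{equation}

A {\em pattern} is a triple $(S,\y,\uv)$, where $S\subseteq[m]$, $\y$ is a word of $\D_{|S|}$ whose coordinates are indexed by the elements of $S$ in increasing order, and $\uv\in\{0,\dots,Q-1\}^{[m]-S}$. For $t\notin S$ put $\varphi_t(S,\y)=1$ if the code $\D_{|S|+1}$, indexed by $S\cup\{t\}$ in increasing order, has a {\em regular} word $\z$ with
\begin{equation}\label{eq:witness}
z_t=W-1\qquad\hbox{and}\qquad|z_i-y_i|\leq1\quad\hbox{for all }i\in S.
\end{equation}
Otherwise put $\varphi_t(S,\y)=0$. This definition involves $t$ only through its rank in $S\cup\{t\}$. Consequently,
\begin{equation}\label{eq:phase}
\varphi_t(S,\y)=\varphi_{t+1}(S,\y)\qquad\hbox{whenever }t,t+1\in[m]-S .
\end{equation}
To the pattern we assign the word $\x\in\Z_N^m$ given by
$$x_t=y_t\quad(t\in S),\qquad\quad x_t=W+2u_t+\varphi_t(S,\y)\quad(t\notin S).$$
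Thus $x_t<W$ precisely for $t\in S$. Call the coordinate $t$ {\em extreme} if either $t\in S$ and $y_t\in\{0,W-1\}$, or $t\notin S$ and $u_t\in\{0,Q-1\}$. In particular, $t$ is extreme whenever $x_t\in\{0,W-1,W,N-1\}$. We discard a pattern if

\smallskip
(A) it has at least two extreme coordinates, or

(B) $\y$ is irregular and $y_t=W-1$ for some $t\in S$, or

(C) $y_{t+1}=y_t-1$ for some $t$ with $t,t+1\in S$.
\smallskip

We claim that the words of the surviving patterns are pairwise distinguishable. Let $(S,\y,\uv)$ and $(S',\y',\uv')$ survive, and suppose that their words satisfy $x_t-x'_t\in\{0,\pm1\}$ modulo $N$ for every $t$. For $t\in S\cap S'$ this means $|y_t-y'_t|\leq1$. If $t$ lies in just one of $S$ and $S'$, then $\{x_t,x'_t\}$ is $\{W-1,W\}$ or $\{0,N-1\}$, so $t$ is extreme in both patterns. By (A) there is at most one such $t$.

Suppose first that $S=S'$. Then $\y=\y'$, since $\D_{|S|}$ is a code. Hence for $t\notin S$ the integer $x_t-x'_t=2(u_t-u'_t)$ is even and has absolute value at most $N-3$. It must therefore be $0$, and the two patterns coincide.

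Otherwise we may assume $S'=S\cup\{t\}$ with $t\notin S$. If $y'_t=W-1$, then $x_t=W$, and so $\varphi_t(S,\y)=0$. But $\y'$ is regular by (B), and $\z=\y'$ satisfies (\ref{eq:witness}), a contradiction. If $y'_t=0$, then $x_t=N-1$, and so $\varphi_t(S,\y)=1$. Let $\z$ be a regular word satisfying (\ref{eq:witness}). We have $|z_i-y'_i|\leq2$ for $i\in S$, while $z_t-y'_t\equiv-1\pmod W$. This contradicts the regularity of $\z$ and proves the claim.

Next we show that the word of a surviving pattern has $x_{t+1}\not\equiv x_t-1\pmod N$ for all $t<m$. If both $t$ and $t+1$ are in $S$, this is guaranteed by (C). If just one of them is, the congruence would make both of them extreme, contrary to (A). If neither is, then by (\ref{eq:phase}) the integer $x_{t+1}-x_t$ is even and has absolute value at most $N-3$. Hence, adding the fixed vector $(1,2,\dots,m)$ to all our words, we obtain a repetition--free code with one word for each surviving pattern.

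To count the survivors, translate each $\D_n$ by a uniformly random vector. A given $\y\in\Z_W^n$ then belongs to $\D_n$ with probability $2^{-n}\rho_n$, and it is an irregular word of $\D_n$ with probability at most $2^{-n}\cdot12/r$. Consider also the following distribution $\mu$ on all the triples $(S,\y,\uv)$, with $\y\in\Z_W^S$ now arbitrary. Independently for each $t$, we either put $t$ in $S$, choosing each of the $W$ values of $y_t$ with probability $1/N$, or leave it out, choosing each of the $Q$ values of $u_t$ with probability $2/N$. Then
$$2^{-|S|}=(N/2)^m\mu(S,\y,\uv).$$
It follows that the expected number of patterns is $(N/2)^m\,{\mathbb E}_\mu\rho_{|S|}$. Since $W/N\leq1/r$,
$$\mu(|S|>6r)\leq\binom m{6r}r^{-6r}\leq\left(\frac e6\right)^{6r}\leq\frac1m ,$$
and (\ref{eq:rho}) gives
$${\mathbb E}_\mu\rho_{|S|}\geq1-\frac2W\geq1-\frac{4r}N .$$
By the union bound, the expected numbers of patterns discarded under (A), (B) and (C), divided by $(N/2)^m$, are at most
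$$\binom m2\left(\frac6N\right)^2\leq\frac rN,\qquad\frac{12}r\cdot\frac mN=\frac{12r}N,\qquad\frac{mW}{N^2}\leq\frac rN ,$$
respectively; in the first estimate we used $N\geq18r^3$. For some choice of the translations we thus get a repetition--free code of length $m$ with at least $(N/2)^m(1-18r/N)$ words.

Finally we apply Proposition \ref{prop:sep} with $b=1$ and $s=k=(N/2)(1-1/N)$. Since $19r/N\leq1/2$, and $1-a\geq e^{-2a}$ for $0\leq a\leq1/2$, we obtain
$$2^{Sp(\oC_N,K_N)}\geq\frac N2\left(1-\frac{19r}N\right)^{1/(m+1)}\geq\frac N2-\frac{19r}{m+1}\geq k+\frac12-\frac{19}r .$$
The largest admissible $r$ is of order $\log k/\log\log k$, which completes the proof.

\hfill$\Box$

The proof does not use Bohman's theorem, and so implies it. The conclusion depends on the particular constraint, as the following slightly stronger one already has a cost that does not vanish.

\begin{thm}\label{thm:two}
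Let $k\geq2$, and let $P$ be the digraph on $\Z_{2k+1}$ whose edges are the pairs $(a,b)$ with $b-a\notin\{0,1\}$. Then
$$2^{Sp(\oC_{2k+1},P)}<k+\frac14 .$$
\end{thm}

\proof
We use Shannon's packing argument with weights. Let $N=2k+1$, and give the point $(a,b)\in\Z_N^2$ the weight $\lambda(b-a)$, where $\lambda(0)=\lambda(1)=0$, $\lambda(-1)=\lambda(2)=3/8$, and all the other values of $\lambda$ are $1/4$. The total weight is $N(N-1)/4$. If $(a,b)\in E(P)$ and $d=b-a$, the square $(a,b)+\{0,1\}^2$ has weight
$$\lambda(d-1)+2\lambda(d)+\lambda(d+1)\geq1 .$$
Give $\Z_N^{2n}=(\Z_N^2)^n$ the product weights. The cubes of the words of a code obeying $P$ are disjoint and have weight at least 1 each. Hence there are at most $(N(N-1)/4)^n$ of them. One more coordinate multiplies this bound by at most $N$. Therefore
$$2^{Sp(\oC_N,P)}\leq\frac12\sqrt{N(N-1)}<\frac N2-\frac14=k+\frac14 .$$

\hfill$\Box$

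Theorem \ref{thm:limit} says nothing about short cycles. For the pentagon our knowledge amounts to
$$\frac18\log408\leq Sp(C_5,K_5)\leq\frac12\log5 ,$$
and the upper bound makes no use of the constraint. Theorem \ref{thm:barrier} suggests that it is not tight, while Theorem \ref{thm:limit} points the other way. Is it true that
$$Sp(C_5,K_5)<\frac12\log5\ ?$$

\end{document}
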